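# LOCAL CONVERGENCE OF THE GAUSS-NEWTON METHOD AT SINGULAR POINTS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

Key Words: Gauss-Newton method, Newton's method, singular points, limit map, Hilbert's tenth problem.

AMS subject classification: 65H10, 03D35, 37C75.

## ABSTRACT

We study the undamped Gauss-Newton method, in exact arithmetic, for $m$ polynomial equations in $m+p$ unknowns near a singular zero. For every $p\ge0$ we show that no algorithm can decide from the integer coefficients whether the method converges locally, even for a fixed (large) dimension and degree. This remains true if the zero set is a linear subspace near the given point, the Jacobian has full rank at all other nearby points, and only two extreme cases have to be told apart. Either the method converges from a full neighborhood and has a continuous limit map, or the starting points of locally convergent sequences have density zero. For square systems with an isolated zero of rank defect one, we show that Newton's method can simulate any polynomial local diffeomorphism at a fixed point, to any prescribed order in each step. In that class no algorithm separates convergence sets of density one from those of density zero.

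## 1. INTRODUCTION

Let $F:\mathbb R^{m+p}\to\mathbb R^m$, $p\ge0$, be a smooth map with $F(0)=0$. The *Gauss-Newton method* for the equation

$$F(v)=0\tag{1.1}$$

is the iteration

$$v_{n+1}=T(v_n),\qquad T(v)=v-F'(v)^+F(v),\tag{1.2}$$

where $F'(v)^+$ is the Moore-Penrose inverse. For $p=0$ this is Newton's method, and for $p\ge1$ it is a standard corrector in numerical continuation [1].

If $F'(0)$ has rank $m$, the local dynamics is completely known. The iteration converges quadratically [7]. Beyn [3] proved that the limit $T_\infty(v_0)$ depends smoothly on $v_0$ and that the fibers of $T_\infty$ form an invariant foliation. He pointed to singular zeros as the case which remained to be understood.

The classical results on singular zeros share a pattern: from conditions on finitely many derivatives of $F$ they derive convergence on a substantial set of starting points. Examples are the cones of Decker, Keller and Kelley [6], the cones around bifurcating branches of Jepson and Decker [11], and the starlike domains of density one of Griewank [8]. See Izmailov, Kurennoy and Solodov [10] for nonisolated solutions. When such conditions fail, Newton's method may diverge or behave chaotically, as Griewank and Osborne [9] found. One may still hope that a criterion involving more derivatives would settle each remaining case, at least if the singular point is isolated or the rank drops only by one.

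We show that there is no such effective criterion in either situation. Since our examples exhibit only extreme behavior, the conclusion does not depend on how local convergence is defined. The results are stated in Section 2.

The closest earlier work concerns Arnold's question [2] whether stability of an equilibrium of a polynomial vector field is decidable. It was recently answered in the negative by Korda [13] for Lyapunov stability and by Shevchenko, Liu and Liu [15] for asymptotic stability. These theorems do not apply to (1.2), because Newton directions are very special: their flow satisfies $F(v(t))=e^{-t}F(v(0))$. We also need a conclusion which concerns most initial values and tolerates discretization errors. In Section 3 we therefore construct a suitable vector field directly. The idea of locating integer zeros by means of oscillating real functions goes back to Richardson [14]. The undecidability result for Newton's method in [4] is of a different kind, since it concerns individual starting points for a fixed polynomial in the real number model.

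The main step is to make (1.2) follow a prescribed dynamical system. In Section 4 the quadratic defect of each Gauss-Newton step sets the time step of an implicit Euler method. In Section 5 the regular equations store past iterates, and a single singular equation computes with them.

The singularities we construct are highly degenerate. Our results say nothing against a complete theory for special classes, such as simple bifurcation points.

## 2. THE LOCAL CONVERGENCE PROBLEM

We first recall the regular case, see [3, Theorems 2.1 and 2.2].

**Theorem 2.1:** Let $F\in C^{k+1}$, $k\ge1$, and let $\bar v$ be a zero at which $F'$ has rank $m$. Then (1.2) converges R-quadratically to a zero $T_\infty(v_0)$ for all $v_0$ near $\bar v$, and $T_\infty$ is of class $C^k$ near $\bar v$.

For a ball $B$ centered at the origin put

$$\mathcal D(B)=\{v_0:\ v_n\in B\text{ for all }n,\text{ and }v_n\text{ converges}\}.$$

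The *density* of a set $S$ is $\lim_{\varepsilon\to0}\operatorname{vol}(S\cap B_\varepsilon)/\operatorname{vol}(B_\varepsilon)$, where $B_\varepsilon$ is the ball of radius $\varepsilon$ about $0$.

Fix a recursively enumerable set $\mathcal H\subset\mathbb N$ which is not decidable, for example the halting set. By the theorem of Davis, Putnam, Robinson and Matiyasevich (see [5]) and the four squares theorem, there is a polynomial $\Pi$ with integer coefficients such that

$$a\in\mathcal H\iff \Pi(a,\nu)=0\ \text{ for some }\nu\in\mathbb Z^k.\tag{2.1}$$

By an *integer family* we mean maps $F_a(v)$, $a\in\mathbb N$, whose components are polynomials in $(a,v)$ with integer coefficients. Our main results are the following.

**Theorem 2.2:** For every $p\ge0$ there are $m$ and an integer family $F_a:\mathbb R^{m+p}\to\mathbb R^m$ with the following properties, for each $a$ and each sufficiently small ball $B$ (depending on $a$). The zeros of $F_a$ in $B$ are the points of $\{0\}\times\mathbb R^p$, the Jacobian has rank $m$ on $B\setminus\{0\}$, and:

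(i) If $a\notin\mathcal H$, then $\mathcal D(B)$ contains a neighborhood of $0$ on which $T_\infty$ is continuous. On the part of this neighborhood outside $\mathbb R^m\times\{0\}$, the convergence is R-quadratic and $T_\infty$ is of class $C^\infty$.

(ii) If $a\in\mathcal H$, then $\mathcal D(B)$ has density zero. For $p=0$ it lies in a finite union of subspaces of codimension two.

**Theorem 2.3:** There are $m$ and an integer family $F_a:\mathbb R^m\to\mathbb R^m$ such that $0$ is the only zero of $F_a$, its multiplicity is finite and independent of $a$, and $\operatorname{Rank}F_a'(0)=m-1$. For each $a$ and each sufficiently small ball $B$, the set $\mathcal D(B)$ has density one if $a\notin\mathcal H$ and density zero if $a\in\mathcal H$.

**Corollary 2.4:** Fix $p\ge0$. For polynomial systems with integer coefficients, of a suitable fixed dimension and bounded degree, none of the following properties is decidable:

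- $\mathcal D(B)$ is a neighborhood of $0$ for all small $B$;
- the same holds, and $T_\infty$ is continuous near $0$;
- $\mathcal D(B)$ contains a truncated open cone with vertex $0$ for all small $B$;
- $\mathcal D(B)$ has density one (or positive density) for all small $B$.

None of them is equivalent to a semialgebraic condition on the coefficients.

**Proof:** For the family of Theorem 2.2 each property is equivalent to $a\notin\mathcal H$. A semialgebraic condition would define a finite or cofinite set of integers $a$. ∎

In the proofs $c,C$ denote positive constants which may change from line to line and may depend on $a$. We write $f\asymp g$ if $cg\le f\le Cg$. All estimates are meant for points close to the origin. We identify $\mathbb C$ with $\mathbb R^2$. Derivatives and the inner product $\langle\cdot,\cdot\rangle$ are real, and $|\cdot|$ is the Euclidean norm.

## 3. A VECTOR FIELD WHICH DETECTS INTEGER ZEROS

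We suppress $a$ and write $\Pi(\omega)$, $\omega\in\mathbb R^k$. Let $d\ge1$ bound its degree in $\omega$, and put

$$q=3k,\qquad M=2d+3,\qquad E=(2M+1)(k+1)q,\qquad \ell=3E+q.$$

Then $E>6d+q+11$. For

$$x=(z,w)=(z_0,\dots,z_{k+1},w_0,\dots,w_k)\in\mathbb C^{2k+3}$$

with $z\ne0$ define

$$s=|z|^2,\qquad \zeta=\frac{z_{k+1}\bar z_0}{s},\qquad \omega_j=\frac{\operatorname{Re}(z_j\bar z_0)}{s^2}\quad(1\le j\le k),\qquad G=s^{2E}|w_0\cdots w_k|^{2q}.$$

We use the frequencies

$$\phi_0=0,\quad\phi_j=s^{2E+3j},\quad\phi_{k+1}=s^{2d},\qquad \Omega_0=\Pi(\omega),\quad\Omega_j=\omega_j-\operatorname{Re}\zeta\qquad(1\le j\le k).$$

The vector field $V=(V_z,V_w)$ is given by

$$\begin{aligned}
\dot z_j&=\alpha_j(x)z_j, & \alpha_j&=i(1+\phi_j)+G-|x|^{2\ell}|z_j|^2,\\
\dot w_j&=(b_j-|x|^{2\ell})w_j+s^{2d+1+M}z_0,\qquad & b_j&=i+s^{2d}(i\Omega_j-s).
\end{aligned}\tag{3.1}$$

All denominators cancel. Thus $V$ is a polynomial in $a$ and the real coordinates of $x$, with integer coefficients, and

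$$V(x)=ix+O(|x|^3),\qquad \alpha_j(x)=i+O(|x|^2).\tag{3.2}$$

The mechanism is as follows. The point $\omega$ slowly scans a box of size about $1/s$. For $j\ge1$ the oscillator $w_j$ is in resonance when $\omega_j$ is an integer, and $w_0$ is in resonance when $\Pi(\omega)=0$. The gain $G$ beats the damping of $z$ only if all these resonances occur together.

To describe the response of the oscillators, put

$$A_0=\frac{s}{s-i\Pi(\omega)},\qquad A_j=s\int_0^\infty\exp\{(i\omega_j-s)t-i\operatorname{Im}(\zeta-e^{-it}\zeta)\}\,dt\quad(1\le j\le k).$$

With $\zeta=|\zeta|e^{i\vartheta}$ we have, for $0\le j\le k$,

$$|A_j|\le1,\qquad \partial_\vartheta A_j=(i\Omega_j-s)A_j+s.\tag{3.3}$$

The expansion $e^{i|\zeta|\sin t}=\sum_\nu J_\nu(|\zeta|)e^{i\nu t}$ in Bessel functions gives

$$A_j=e^{-i\operatorname{Im}\zeta}\sum_{\nu\in\mathbb Z}J_\nu(|\zeta|)e^{i\nu\vartheta}\frac{s}{s+i(\nu-\omega_j)}\qquad(1\le j\le k).\tag{3.4}$$

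We only use that $0<|J_\nu|\le1/|\nu|!$ on $(0,1]$, which follows from the power series.

The derivatives of $A_j$ with respect to $z$ of order $\iota=1,2$ are $O(s^{-\iota(d+3/2)})$. For $A_0$ this holds because $\Pi(\omega)/s$ is a sum of homogeneous functions of $z$ of degrees at least $-2d-2$. For $j\ge1$, differentiation under the integral gives $O(s^{-5\iota/2})$. By the choice of $M$, the functions

$$w_j^*(z)=s^Mz_0A_j$$

therefore extend to $C^2$ functions which vanish at $z=0$ together with their first and second derivatives.

Let $Z(z)$ be the field $\dot z_j=iz_j$ $(j\le k)$, $\dot z_{k+1}=i(1+s^{2d})z_{k+1}$. It keeps $s$, $\omega$ and $|\zeta|$ fixed, and $\dot\vartheta=s^{2d}$. By (3.3), the derivative of $w_j^*$ along $Z$ is $b_jw_j^*+s^{2d+1+M}z_0$. Hence $\tilde w=w-w^*(z)$ satisfies, along (3.1),

$$\dot{\tilde w}_j=(b_j-|x|^{2\ell})\tilde w_j-|x|^{2\ell}w_j^*-(w_j^*)'(V_z-Z).$$

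It follows that

$$\tfrac12\tfrac{d}{dt}|\tilde w|^2\le-(s^{2d+1}+|x|^{2\ell})|\tilde w|^2+C|\tilde w|\,(s^{2E}+|x|^{2\ell}s^{3/2}).\tag{3.5}$$

**Lemma 3.1:** Suppose that $\Pi$ has no zero in $\mathbb Z^k$. Then $\mathcal L=s+|\tilde w|^2$ is a $C^2$ function with $\mathcal L(x)=|x|^2+o(|x|^2)$ and

$$\mathcal L'(x)V(x)\le-c|x|^{2\ell+4}.$$

**Proof:** Only the inequality needs proof, and by continuity we may assume $z\ne0$. We first show

$$|A_0A_1\cdots A_k|\le Cs.\tag{3.6}$$

For $\nu\in\mathbb Z^k$ we have $|\Pi(\nu)|\ge1$. So either $|\Pi(\omega)|\ge\frac12$ or $|\omega-\nu|\ge c(1+|\nu|)^{-d}$. Hence one of the numbers $A_0$ and $s/(s+i(\nu_j-\omega_j))$, $1\le j\le k$, has modulus at most $Cs(1+|\nu|)^d$. The others have modulus at most one. Multiplying the series (3.4) gives (3.6), since $\sum_\nu(1+|\nu|)^d/\prod_j|\nu_j|!$ is finite.

From (3.5), Young's inequality and $\frac12\dot s\le Gs-|x|^{2\ell}s^2/(k+2)$ we obtain

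$$\tfrac12\mathcal L'V\le Gs-\tfrac12(s^{2d+1}+|x|^{2\ell})|\tilde w|^2-c|x|^{2\ell}s^2+Cs^{4E-2d-1}.$$

The last term is absorbed by the preceding one, because $|x|^{2\ell}s^2\ge s^{\ell+2}$ and $4E-2d-1>\ell+2$.

If $|\tilde w|\le s^{M+2}$, then $|w_j|\le s^{M+1/2}(|A_j|+s)$. Now (3.6) gives $Gs\le Cs^{3E+2q+1}=o(s^{\ell+2})$. If $|\tilde w|>s^{M+2}$, then $Gs\le s^{2E+1}\le\frac14s^{2d+1}|\tilde w|^2$. In both cases

$$\mathcal L'V\le-c|x|^{2\ell}(s^2+|\tilde w|^2)\le-c|x|^{2\ell+4}.\qquad∎$$

In the opposite case we consider polygons $x(t)$, with finitely many vertices on compact time intervals, whose right derivatives satisfy

$$|\dot z_j-\alpha_jz_j|\le|x|^{2\ell+6}|z_j|\quad\text{for all }j,\qquad|\dot w-V_w(x)|\le|x|^{2\ell+7}.\tag{3.7}$$

If $|w|\ge|z|>0$, the forcing of $w$ in (3.1) has norm at most $s^{2d+1}|w|$, while $\operatorname{Re}b_j=-s^{2d+1}$. Thus (3.7) implies

$$\tfrac d{dt}\log|w|\le-\tfrac12|x|^{2\ell},\qquad\tfrac d{dt}\log|z|\ge-\tfrac14|x|^{2\ell}\qquad\text{if }|w|\ge|z|>0.\tag{3.8}$$

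For $\kappa\ge2$ let

$$\mathcal C_\kappa=\{x\ne0:\ |w|^2\le|z|,\ \ |z_j|\le\kappa|z_{j'}|\text{ for all }j,j'\}.$$

Small points of this set satisfy $|x|^4\le4s$.

**Lemma 3.2:** Suppose that $\Pi(\nu)=0$ for some $\nu\in\mathbb Z^k$. There are $\varepsilon_0>0$, independent of $\kappa$, and $s_\kappa>0$ with the following property. Let a polygon in $0<|x|\le\varepsilon_0$ start in $\mathcal C_\kappa$ and satisfy (3.7) whenever it is in $\mathcal C_\kappa$. Then it stays in $\mathcal C_\kappa$, and

$$s(t)\ge\tfrac12\min\{s(0),s_\kappa\}\qquad\text{for all }t.$$

**Proof:** Suppose that $|z_j|=\kappa|z_{j'}|$ at a point of $\mathcal C_\kappa$. Then $z_j$ is a component of largest modulus, so

$$\tfrac d{dt}\log|z_j/z_{j'}|\le-\tfrac{3}{4(k+2)}|x|^{2\ell}s+2|x|^{2\ell+6}<0.$$

If $|w|^2=|z|$, then $|w|^2/|z|$ strictly decreases by (3.8). This proves the invariance.

Put $\sigma=\frac12\min\{s(0),s_\kappa\}$. From now on constants may depend on $\kappa$ and $\nu$, and $s_\kappa$ is taken small. If the assertion fails, there is a time interval on which $s$ passes from $2\sigma$ to $\sigma$ and stays between these values. On this interval $|x|^{2\ell}\le C\sigma^E$. By (3.1), (3.5) and (3.7),

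$$|\dot s|\le C\sigma^{E+1},\qquad\tfrac d{dt}|\tilde w|^2\le-\sigma^{2d+1}|\tilde w|^2+C\sigma^E.$$

After the time $\sigma^{-2d-2}$ we therefore still have $s\ge\frac32\sigma$. On the remaining interval $I$ we have $|\tilde w|\le\sigma^{M+2}$, since $E-2d-1>2M+4$. Consequently $|x|^2\le2s$ and $0\le G\le C\sigma^{3E}$ on $I$, and

$$\dot z_j/z_j=i(1+\phi_j)+G+O(\sigma^{\ell+1}),\qquad\dot s/s=2G+O(\sigma^{\ell+1}).\tag{3.9}$$

For $1\le j\le k$, the number $z_j\bar z_0/s^2$ has modulus $\asymp1/\sigma$ and logarithmic derivative $is^{2E+3j}+O(\sigma^{3E})$. Hence its real part $\omega_j$ takes the value $\nu_j$ in every subinterval of $I$ of length $C\sigma^{-2E-3j}$, and

$$|\dot\omega_j|\le C\sigma^{2E+3j-1}.$$

Consider a subinterval of $I$ of length $\Theta=C'\sigma^{-2E-q}$, with $C'$ large. Wait until $\omega_k=\nu_k$, then until $\omega_{k-1}=\nu_{k-1}$, and so on down to $\omega_1=\nu_1$. Let $I_0$ be the interval of length $\sigma^{-2E}$ which follows. From the moment when $\omega_j=\nu_j$ to the end of $I_0$, the elapsed time is at most $C\sigma^{-2E-3(j-1)}$. Therefore

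$$|\omega-\nu|\le C\sigma^2\qquad\text{on }I_0.$$

On $I_0$ this gives $|A_0|\ge\frac12$. Since $c\le|\zeta|\le\frac12$, formula (3.4) also gives $|A_j|\ge|J_{\nu_j}(|\zeta|)|-C\sigma\ge c$ for $j\ge1$. Thus all $|w_j|\ge c\sigma^{M+1/2}$, and $G\ge c\sigma^{3E}$ on $I_0$.

By (3.9), the increase of $\log s$ over any subinterval of length $\Theta$ is at least

$$c\sigma^{3E}\sigma^{-2E}-C\sigma^{\ell+1}\Theta\ge c\sigma^E-C\sigma^{E+1}>0.$$

Over a shorter subinterval, $\log s$ decreases by at most $C\sigma^{E+1}$. So $s$ cannot fall from $\frac32\sigma$ to $\sigma$ on $I$, a contradiction. ∎

## 4. ISOLATED SINGULAR POINTS

Choose a multiple $K$ of $3$ such that $N:=(2K+1)/7\ge2\ell+8$, and let $L=2K/3$. For $v=(x,y,\lambda)\in\mathbb C^{2k+3}\times\mathbb R\times\mathbb R^p$ put

$$r=(|x|^2+|\lambda|^4)^{1/2},\qquad u=y+|x|^2,\qquad\rho=u^3+r^{2L}u.$$

The integer family for Theorem 2.2 is

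$$F(v)=\big(\rho,\ \rho x-r^{2K}V(x)\big),\qquad m=4k+7.\tag{4.1}$$

By (3.2), its zeros near the origin are given by $x=0$, $y=0$.

We shall see that the Gauss-Newton step in $x$ is a multiple of a linearly implicit Euler step for $\dot x=V(x)$, as used in pseudo-transient continuation [12]. Its time step is $r^{2K}/\rho$. The method tries to make $u$ zero, but a step $h$ in $x$ adds $|h|^2$ to $u$. This feedback keeps the time step small.

The subscript $+$ denotes values at $T(v)$. If $r=0$, then $T(0,y,0)=(0,\frac23y,0)$, and the Jacobian has rank $m$ unless $y=0$. In this case we set $h=0$ and $\xi=0$. All other points are covered by the next lemma.

**Lemma 4.1:** Let $v$ be small with $r>0$, and put $\gamma=\rho/r^{2K}$, $D=3u^2+r^{2L}$. Then $F'(v)$ has rank $m$. Moreover $x_+=x+h$ and $\lambda_+=(1+\xi)\lambda$, where for some $\theta\in[c,1+Cr]$

$$\gamma h=\theta V(x)+V'(x)h,\tag{4.2}$$

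$$h=\frac{\theta\,ix}{\gamma-i}+O(|x|^2|h|),\qquad|h|\asymp\frac{|x|}{\sqrt{1+\gamma^2}},\tag{4.3}$$

$$|\xi|\le C\Big(\frac{|h|^2}r+r|u|\Big)\le Cr,\qquad\xi\le Cr|u|,\qquad\xi\le0\ \text{ if }|u|\le r|h|,\tag{4.4}$$

$$\big|u_+-|h|^2\big|\le\tfrac23|u|,\tag{4.5}$$

$$u_+\ge\tfrac12|h|^2+u^3/D\qquad\text{if }u\ge0.\tag{4.6}$$

**Proof:** For an increment $(h,\eta,\mu)$ of $(x,y,\lambda)$ put

$$\epsilon=\frac{4|\lambda|^2\langle\lambda,\mu\rangle}{r^2},\qquad\delta=\frac{2\langle x,h\rangle}{r^2}+\epsilon,\qquad\theta=1+K\delta,\qquad\beta=\frac{r^{2L}u}D.$$

The equation $F'(v)(h,\eta,\mu)=-F(v)$ is equivalent to (4.2) together with

$$\eta=-2\langle x,h\rangle-\rho/D-L\beta\delta.\tag{4.7}$$

By (3.2), uniformly for real $\gamma$,

$$f:=(\gamma-V'(x))^{-1}V(x)=\frac{ix}{\gamma-i}+O\Big(\frac{|x|^3}{\sqrt{1+\gamma^2}}\Big).$$

Equation (4.2) says $h=\theta f$. Inserting this into the definition of $\theta$ gives

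$$\theta=(1+K\epsilon)\hat\theta,\qquad\frac1{\hat\theta}=1-\frac{2K\langle x,f\rangle}{r^2}=1+\frac{2K|x|^2}{r^2(1+\gamma^2)}+O(|x|^2).\tag{4.8}$$

So for each $\mu$ there is exactly one solution $(h,\eta)$, and $F'(v)$ has rank $m$.

With $\hat h=\hat\theta f$, this solution has the form $h=(1+K\epsilon)\hat h$, $\eta=\eta_0+\epsilon\eta_1$. Since $|\hat h|\le Cr$, $|\rho/D|\le|u|$ and $|\beta|\le\min\{|u|,r^L\}$, formula (4.7) yields

$$|\eta_0|\le C(r|\hat h|+|u|),\qquad|\eta_1|\le C(r|\hat h|+|\beta|).$$

Hence

$$|\eta_0\eta_1|\le C\big(r^2|\hat h|^2+|u|\min\{|u|,r^2\}\big).$$

The Gauss-Newton step minimizes $|h|^2+\eta^2+|\mu|^2$ over $\mu$. The minimizer is $\mu=\xi\lambda$ with

$$\xi=-\frac{4|\lambda|^2}{r^2}\cdot\frac{K|\hat h|^2+\eta_0\eta_1}{1+16|\lambda|^6r^{-4}(K^2|\hat h|^2+\eta_1^2)}.$$

As $|\lambda|^2\le r$, we get $|\epsilon|\le4|\xi|\le Cr$. The bounds on $\theta$ and the assertions (4.3), (4.4) follow. We also obtain $\epsilon\le Cu^2/r$.

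By (4.7) and $L\delta=\frac23(\theta-1)$,

$$u_+-|h|^2=\frac{2u^3}D-L\beta\delta=\frac23\,u\,\frac{3u^2+(1-\theta)r^{2L}}{3u^2+r^{2L}}.$$

This proves (4.5).

For (4.6), let $u\ge0$. We must show $L\beta\delta\le\frac12|h|^2+u^3/D$. First, $\beta\epsilon\le Cr^{2L-1}u^3/D$. If $\gamma\le1$, then $\langle x,h\rangle\le0$ by (4.3), and we are done. If $\gamma>1$, then $uD\ge\rho>r^{2K}\ge r^{4L}$, so $\beta^2\le u^3/D$. By (4.3) we have $\langle x,h\rangle\le C|x|^3|h|$, and thus

$$\beta\langle x,h\rangle/r^2\le Cr\beta|h|\le Cr(u^3/D+|h|^2).\qquad∎$$

**Proof (Theorem 2.2 (i)):** Let $\mathcal L$ be the function of Lemma 3.1. We claim that

$$\mathcal L(x_+)\le\mathcal L(x)-\tfrac12|h|^2\qquad\text{if }u\ge0.\tag{4.9}$$

We may assume $x\ne0$. If $0\le\gamma\le1$, then $|h|\asymp|x|$ and $\mathcal L'(x)h=2\langle x,h\rangle+o(|h|^2)$. If $\gamma>1$, then $|h|\asymp|x|/\gamma$, and (4.2) with $\mathcal L'V\le0$ gives

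$$\mathcal L'(x)h\le\gamma^{-1}\mathcal L'(x)V'(x)h=2\gamma^{-1}\langle x,ih\rangle+o(|h|^2).$$

In both cases (4.3) yields

$$\mathcal L'(x)h\le-\frac{2\theta|x|^2}{1+\gamma^2}+o(|h|^2)=\Big(-\frac2\theta+o(1)\Big)|h|^2.$$

Taylor's formula and $\theta\le1+Cr$ prove (4.9).

Put $\Delta(v)=|x|+|u|^{1/2}$ and $\Delta_0=\Delta(v_0)$. The following estimates hold as long as the iterates are in $B$. Let $n_0\le\infty$ be the first index with $u_{n_0}\ge0$. For $n+1<n_0$, inequality (4.5) gives

$$|u_{n+1}|+|h_n|^2\le\tfrac23|u_n|.\tag{4.10}$$

Using $|h|\le C|x|$ for the step $n_0-1$, we find $\sum_{n<n_0}|h_n|\le C\Delta_0$.

For $n\ge n_0$ we have $u_n\ge0$ by (4.6). So (4.9) applies, and it also gives

$$|h_n|^2/r_n\le C\big(\mathcal L(x_n)^{1/2}-\mathcal L(x_{n+1})^{1/2}\big),$$

where the left side is read as $0$ if $r_n=0$. Together with (4.4) and (4.5) we obtain

$$|x_n|\le C\Delta_0,\qquad\sum\big(|h_n|^2+|u_n|\big)\le C\Delta_0^2,\qquad\sum|\xi_n|\le C\Delta_0.$$

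In particular

$$|v_n-v_0|\le C\Delta(v_0).\tag{4.11}$$

By induction the iterates stay in $B$ if $v_0$ is small.

We conclude that $u_n\to0$, $h_n\to0$ and $\lambda_n\to\lambda_\infty$, with $\lambda_\infty\ne0$ if $\lambda_0\ne0$. If $|x_n|\ge c$ along a subsequence, then $\gamma_n\to0$ along it, and (4.3) contradicts $h_n\to0$. Hence $v_n\to(0,0,\lambda_\infty)$.

The map $T$ is smooth away from $0$, and it is continuous at $0$ by (4.11). Applying (4.11) at $T^n(v)$ gives

$$|T_\infty(v)-T^n(v)|\le C\Delta(T^n(v)).$$

The right side is continuous in $v$ and tends to zero for each $v$. So $T_\infty$ is continuous. If $\lambda_0\neq0$, the limit is a regular zero, and the remaining assertions follow from Theorem 2.1 and $T_\infty=T_\infty\circ T^n$. ∎

For part (ii) we need to know that the iteration follows $V$ closely.

**Lemma 4.2:** Let $v$ be small with $x\ne0$ and $|\lambda|^2\le|x|$. There are constants $c_0,C_1>0$ such that the following holds.

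(a) There is $\chi\in\mathbb C$, $\frac12\le|\chi|\le1$, with $x_+=\chi x+O(|x|^3)$ and $z_{j,+}=(\chi+O(|x|^2))z_j$ for all $j$.

(b) If $u<0$ and $u_+<0$, then $|h|\le Cr^N$. The quotient $|u|/r^{4K+2}$ is at least $c$, and the step multiplies it by at most $\frac34$.

(c) If $u\ge0$, then $u_+\ge c_0r_+^{2N}$.

(d) If $u\ge c_0r^{2N}$, then $|h|\le Cr^N$, and the segment from $x$ to $x_+$, traversed in time $\tau=\theta/\gamma$, satisfies (3.7). If in addition $u\le C_1r^{2N}$, then $\xi\le0$ and $u_+\le C_1r_+^{2N}$. If instead $u>C_1r^{2N}$, then $u_+\le\frac34u$.

**Proof:** We have $|x|^2\le r^2\le2|x|^2$, $2K+1=7N$ and $r^{2L}\le r^{4N}$. Whenever $|h|\le Cr^N$, we also have $r_+=(1+O(r))r$ by (4.4). The $z_j$-component of (4.2) reads

$$z_{j,+}-z_j=z_j\,\frac{\theta\alpha_j+\alpha_j'h}{\gamma-\alpha_j}.\tag{4.12}$$

(a) Take $\chi=1+\theta i/(\gamma-i)$. Then $|\chi|^2=1-\theta(2-\theta)/(1+\gamma^2)$, and $\theta/(1+\gamma^2)\le2/K$ by (4.8). Now use (4.3) and (4.12).

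(b) By (4.10), $|h|^2\le|u|$. By (4.3), $|h|\le Cr^{2K+1}/|u|^3$. Hence $|h|^7\le Cr^{7N}$. Since $|\gamma|\le r^{-2K}$, we also have $|u|\ge|h|^2\ge cr^{4K+2}$. The last assertion follows from (4.10).

(c) If $u\ge r^{2N}$, then $D\le4u^2$, so $u_+\ge u/4$ by (4.6). If $0\le u\le r^{2N}$, then $\gamma\le2r^{1-N}$, so $|h|\ge cr^N$, and (4.6) applies again. Finally, $r_+\le Cr$.

(d) Here $\gamma\ge cr^{1-N}$, so $\tau\le C|x|^{N-1}$ and $|h|\le Cr^N$. By (4.2) and (4.12), along the segment

$$\dot x=V(x)+O(\tau|x|),\qquad\dot z_j=(\alpha_j+O(\tau))z_j.$$

This implies (3.7), since $N\ge2\ell+8$. By (4.5), $u_+\le\frac34\max\{u,C_1r^{2N}\}$ for a suitable $C_1$. If $u\le C_1r^{2N}$, then $|h|\ge cr^N$. Thus $u\le r|h|$, and $\xi\le0$ by (4.4). ∎

**Proof (Theorem 2.2 (ii)):** Consider a Gauss-Newton sequence in $B$. Since $F(v_n)=-F'(v_n)(v_{n+1}-v_n)$, it can converge only to a zero. Convergence therefore requires $x_n\to0$.

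Fix $\kappa\ge2$, and let $v_0\ne0$ lie in the cone where $|z_j|\ge|v|/\kappa$ for all $j$. We show that $x_n\not\to0$ if $v_0$ is small enough, depending on $\kappa$. The densities of these cones tend to one as $\kappa\to\infty$, so this proves that $\mathcal D(B)$ has density zero.

Initially $|\lambda_0|^2\le\kappa^2|x_0|^2$. By Lemma 4.2 (b), there are at most $C\log(1/|x_0|)$ initial steps with $u<0$ and $u_+<0$. Altogether they change $x$ by $O(|x_0|^2)$ and multiply $\lambda$ by $1+o(1)$. In particular the hypotheses of Lemma 4.2 persist during these steps. By (a) and (c), at most two further steps lead to an index $n_1$ with

$$x_{n_1}=\chi x_0+O(|x_0|^2),\quad\tfrac14\le|\chi|\le1,\qquad|\lambda_{n_1}|\le2|\lambda_0|,\qquad u_{n_1}\ge c_0r_{n_1}^{2N}.$$

Thus $x_{n_1}\in\mathcal C_{2\kappa}$.

Suppose that the hypotheses of Lemma 4.2 hold at $v_{n_1},\dots,v_n$. By (c) and (d), the polygon through $x_{n_1},\dots,x_{n+1}$ satisfies (3.7). Lemma 3.2 gives

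$$|x_{n+1}|\ge c_\kappa|x_0|,\tag{4.13}$$

with $c_\kappa>0$ independent of $n$ and $v_0$. By (d), $\xi$ can be positive only during an initial stretch of these steps, in which $u$ decreases geometrically. Since $\xi\le Cr|u|$, it follows that $|\lambda_{n+1}|\le4|\lambda_0|$. Therefore

$$|\lambda_{n+1}|^2\le16\kappa^2|x_0|^2\le|x_{n+1}|.$$

By induction (4.13) holds for all $n\ge n_1$, as required.

Finally let $p=0$. Suppose that $v_0\in\mathcal D(B)$ has all components $z_j\ne0$. By (a) they remain nonzero. By (b), (c) and (d), the polygon through the $x_n$ eventually satisfies (3.7). If $|w|^2>|z|$ held from then on, (3.8) would show that $|w|/|z|$ is bounded. This would give $|w|^2/|z|\to0$, which is absurd. So the polygon meets some $\mathcal C_\kappa$, and Lemma 3.2 contradicts $x_n\to0$. Hence $\mathcal D(B)\subset\bigcup_j\{z_j=0\}$. ∎

## 5. SINGULAR POINTS OF RANK DEFECT ONE

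The system (4.1) has $F'(0)=0$. We now show that a single singular equation suffices to carry arbitrary polynomial dynamics. In this section the letters $k,K,L,N$ take new meanings.

Let $k\ge3$. We encode a small vector $0\ne x\in\mathbb R^{k-2}$ as a block of $k$ numbers, and decode a block $b$, by

$$\mathcal E(x)=|x|^2(-1,\,-2,\,2+x_1,\,3+x_2,\dots,k-1+x_{k-2}),\qquad\mathcal R(b)_i=-\frac{b_{i+2}}{b_1}-i-1.$$

Then $\mathcal R(\mathcal E(x))=x$. For a Newton sequence $v_n$ with first coordinates $t_n$ we write

$$h_n=t_{n+1}-t_n,\qquad b^j=(t_{jk+2},\dots,t_{jk+k+1}),\qquad x^j=\mathcal R(b^j)\qquad(j\ge0).$$

**Theorem 5.1:** Let $\Phi$ be a polynomial self-map of $\mathbb R^{k-2}$ with $\Phi(0)=0$ and $\Phi'(0)$ invertible. Let $\bar x\ne0$, and let $N\ge3$ be an integer. Then there is a polynomial map $F:\mathbb R^m\to\mathbb R^m$, $m=6k+4$, with $F^{-1}(0)=\{0\}$ and $\operatorname{Rank}F'(0)=m-1$, which has the following property. There are $\varepsilon>0$ and a set $S$ of density one such that, for $v_0\in S$,

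$$0<|t_1|\le3|v_0|,\qquad x^0=t_1\bar x+O(|t_1|^N),$$

and

$$x^{j+1}=\Phi(x^j)+O(|x^j|^N)\qquad\text{as long as }|x^0|,\dots,|x^j|\le\varepsilon.\tag{5.1}$$

In all steps and blocks involved, $F'(v_n)$ is invertible, $|v_{n+1}|\le C(|t_n|+|t_{n+1}|)$, and the entries of $b^j$ have modulus $\asymp|x^j|^2$. The constants do not depend on $v_0$ or $j$.

**Proof:** *The regular equations.* The unknowns are $v=(t,Y_1,\dots,Y_{2k+1})$ with $Y_j\in\mathbb R^3$. Put

$$U_1=(u_2,u_3,u_4)=Y_1+(t^2,t^3,t^4),\qquad U_{j+1}=Y_{j+1}+tU_j.$$

The map $v\mapsto(t,U)$ has a polynomial inverse. We take $F=(U,g(t,U))$, with $g$ to be chosen. Partial derivatives refer to the variables $(t,U)$, and $\mathsf D=\langle U,\partial_U\rangle$. The Jacobian is invertible exactly if $\partial_tg\ne0$, and then

$$h_n=\frac{\mathsf Dg-g}{\partial_tg}(v_n).\tag{5.2}$$

The linearized regular equations give, with $h=h_n$ and $t=t_{n+1}$,

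$$U_1(v_{n+1})=(h^2,\ 3th^2-2h^3,\ 6t^2h^2-8th^3+3h^4),\qquad Y_{j+1}(v_{n+1})=-h\,U_j(v_n).\tag{5.3}$$

This implies the bound on $|v_{n+1}|$ as long as $|v_n|,|t_{n+1}|\le1$. It also shows that the polynomials

$$\mu_2=u_2,\qquad\mu_3=\tfrac12(3tu_2-u_3),\qquad\mu_4=\tfrac13(u_4-4tu_3+6t^2u_2)$$

satisfy $\mu_i(v_n)=h_{n-1}^i$ for $n\ge1$. Consequently

$$h_{n-1}^3t_{n-1}=(t\mu_3-\mu_4)(v_n),\qquad h_{n-1}^3U_j(v_{n-1})=\big(\mu_2(tU_j-U_{j+1})\big)(v_n).$$

Using these identities to eliminate the oldest iterate repeatedly, we obtain the following memory property.

(M) Let $j\le2k$, and let $f$ be a polynomial in the values of $t$ and $U_1$ at $v_n,\dots,v_{n-j}$. There are a polynomial $\tilde f$ and a monomial $H$ in $h_{n-1},\dots,h_{n-j}$ such that $\tilde f(v_n)=Hf$ for $n\ge j$. Here $H$ depends only on $j$ and a bound for the degree of $f$, and $\tilde f$ depends linearly on $f$.

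*The singular equation.* Put

$$\varphi=\mu_4-\mu_2^2,\qquad f_1=\mu_3^2-\mu_2\mu_4,\qquad f_2=8\mu_3^2-9\mu_2\mu_4+\mu_2^3.$$

We have $\mathsf D\mu_i=\mu_i$, $\partial_t\mu_2=0$, $\partial_t\mu_3=\frac32\mu_2$ and $\partial_t\mu_4=\frac83\mu_3$. Hence at $v_n$, $n\ge1$,

$$\varphi=f_1=f_2=0,\qquad(\partial_tf_1,\mathsf Df_1)=(\tfrac13h_{n-1}^5,0),\qquad(\partial_tf_2,\mathsf Df_2)=(0,h_{n-1}^6).$$

For polynomials $P,Q$ divisible by $t$ and for $L\ge4$ let

$$g=t\varphi^2+P\mu_2f_2+3Q\mu_3f_1+t^L.\tag{5.4}$$

Then $g(t,0)=t^L$ and $g=\frac19tu_4^2+O(|v|^4)$. So $0$ is the only zero of $F$, its multiplicity is $L$, and $F'(0)$ has rank $m-1$. For $n\ge1$, formula (5.2) becomes

$$h_n=\frac{h_{n-1}^8P(v_n)-t_n^L}{h_{n-1}^8Q(v_n)+Lt_n^{L-1}},\tag{5.5}$$

and the denominator is $\partial_tg(v_n)$.

For the first step, consider the cone where $t$ and the last component of $Y_1$ have modulus at least $|v|/\kappa$. At small nonzero points of this cone $\partial_tg\ne0$, and (5.2) gives $h_0=t_0+O(|v_0|^2)$. After truncating the cone at a radius depending on $\kappa$, we have

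$$|h_0-t_0|\le\tfrac12|t_0|,\qquad|\varphi(v_0)|\ge t_1^2.\tag{5.6}$$

Let $S$ be the union of these truncated cones over $\kappa\in\mathbb N$, with the origin removed. It has density one.

*The desired steps.* At the times $n=1,\dots,k$ we want $t_{n+1}$ to be the $n$-th entry of $\mathcal E(t_1\bar x)$.

For $n>k$ write $n+1=jk+2+i$ with $0\le i<k$, and call $i$ the phase. We want $t_{n+1}$ to be

$$\psi_i=\text{entry number }i+1\text{ of }(\mathcal E\circ\Phi\circ\mathcal R)(t_{n-i-k+1},\dots,t_{n-i}).$$

For $k<n\le2k$ we use this rule with the known value of $i$.

For $n>2k$ the phase has to be recognized from the past. Among the $k$ differences $t_{l+1}-2t_l$, $n-k\le l<n$, exactly one belongs to the first two entries of a block. Its position relative to $n$ determines the phase. Let $e_i$ be the product of the $k-1$ differences which remain when the one corresponding to phase $i$ is omitted. We use the target

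$$\psi=\sum_ie_i^2\psi_i\Big/\sum_ie_i^2.$$

In this way the desired step at time $n\ge1$ is a quotient $P_j/Q_j$, $j=\min\{n,2k+1\}$, of polynomials in $t_n,\dots,t_{n-j+1}$. The denominator $Q_j$ is a monomial, multiplied by $\sum e_i^2$ if $j=2k+1$. By (M) there are polynomials $\tilde P_j,\tilde Q_j$ and monomials $H_j$ in the preceding steps such that, for $n\ge j$,

$$(\tilde P_j,\tilde Q_j)(v_n)=\begin{cases}H_j\,\varphi(v_{n-j})\,(P_j,Q_j),&j\le2k,\\ H_j\,(P_j,Q_j),&j=2k+1.\end{cases}$$

We complete the definition (5.4) by

$$(P,Q)=\sum_{j=1}^{2k+1}t^{Kj}(\tilde P_j,\tilde Q_j),\qquad L=(2k+2)K+9,\tag{5.7}$$

where $K$ is chosen below.

*Error estimates.* Put $\hat x^0=t_1\bar x$ and $\hat x^{j+1}=\Phi(x^j)$. We show by induction on $n$ that each entry of $b^j$ differs from the corresponding entry of $\mathcal E(\hat x^j)$ by at most $|\hat x^j|^{N+2}$. This gives $x^j=\hat x^j+O(|\hat x^j|^N)$, and hence the theorem.

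Assume the claim for all entries up to $t_n$. Let $X$ be the norm of the vector $\hat x$ belonging to the block of $t_{n+1}$. Since $|\Phi(x)|\asymp|x|$, all $t_l$ with $\max\{2,n-2k\}\le l\le n$ have modulus $\asymp X^2$. By the form of $\mathcal E$, so do their consecutive differences. For $n\le2k+1$ we also have $|t_1|\asymp|h_0|\asymp X$, and $|h_1|\asymp X$ once $n\ge2$.

Let $n>2k$. For the true phase $i$ we have $|e_i|\asymp X^{2k-2}$. Every other $e_{i'}$ contains a factor which is $O(X^{N+2})$, so $e_{i'}/e_i=O(X^N)$. All $\psi_{i'}$ are bounded, being polynomials in quotients of comparable numbers. Therefore

$$\psi=\psi_i+O(X^{2N})=\psi_i+O(X^{N+3}).\tag{5.8}$$

Now let $n\ge1$ be arbitrary and $j=\min\{n,2k+1\}$. The terms of (5.7) with index below $j$ vanish at $v_n$, because $\varphi(v_l)=0$ for $l\ge1$. The terms with index above $j$ are $O(|t_n|^{K(j+1)})$. The same bound holds for $t_n^{L-1}/h_{n-1}^8$, since $|h_{n-1}|\ge c|t_n|$. By the preceding estimates and (5.6),

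$$|\tilde Q_j(v_n)|\ge c|t_n|^{K_0},$$

where the integer $K_0$ depends only on $k$ and a bound for the degree of $\Phi$. Choose $K=K_0+N+3$. Then the denominator in (5.5) is nonzero. As $P_j/Q_j$ is bounded and $|t_n|\le CX$, we obtain

$$h_n=P_j/Q_j+O(X^{N+3}).$$

Together with (5.8), this shows that $t_{n+1}$ misses its target by $O(X^{N+3})$. This is at most $X^{N+2}$ if $\varepsilon$ and the radii of the truncated cones are small. The induction is complete. ∎

**Proof (Theorem 2.3):** Apply Theorem 5.1 to

$$\Phi(x)=x+|x|^{2\ell+8}V(x),\qquad N=4\ell+17,$$

where $V$ is the field (3.1), and let $\bar x$ have all $z_j=1$ and $w=0$. The exponents in the construction depend only on degree bounds. In particular the multiplicity $L$ does not depend on $a$. The coefficients of $g$ are polynomials in $a$ over $\mathbb Q$. Multiplying $g$ by a positive integer yields an integer family and does not change the steps (5.2).

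With $\tau_j=|x^j|^{2\ell+8}$, relation (5.1) reads

$$x^{j+1}=x^j+\tau_jV(x^j)+O(\tau_j^2|x^j|).$$

Let $a\notin\mathcal H$. Lemma 3.1 gives

$$\mathcal L(x^{j+1})\le\mathcal L(x^j)-c|x^j|^{4\ell+12}.$$

For small $v_0\in S$ it follows that $|x^j|\le C|v_0|$ for all $j$ and that $x^j\to0$. Hence $|v_n|\le C|v_0|$ and $v_n\to0$. So $\mathcal D(B)$ has density one.

Let $a\in\mathcal H$, and suppose that the sequence from a small $v_0\in S$ stays in $B$. The entries of $b^j$ have modulus $\asymp|x^j|^2$. If $B$ is small, induction therefore shows $|x^j|\le\min\{\varepsilon,\varepsilon_0\}$ for all $j$. The polygon through the $x^j$, with time steps $\tau_j$, starts in $\mathcal C_2$ and satisfies

$$\dot x=V(x)+O(|x|^{2\ell+9}).$$

On $\mathcal C_2$ we have $|z_j|\ge c|x|^2$, so (3.7) holds there. By Lemma 3.2, $x^j\not\to0$, and thus $v_n\not\to0$. A limit would have to be a zero of $F$, so the sequence does not converge. Hence $\mathcal D(B)$ has density zero. ∎

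**Remark 5.2:** a. Theorem 2.3 carries over to $p\ge1$ by adding variables on which $F$ does not depend. The zero set is then a $p$-dimensional subspace along which the rank defect is one.

b. For the square systems of Theorem 2.2, the continuous Newton method $\dot v=-F'(v)^{-1}F(v)$ converges to $0$ from a full punctured neighborhood for every $a$. This follows from $F(v(t))=e^{-t}F(v(0))$, since the zero and the singular point are isolated. The undecidability is thus produced entirely by the discretization.

c. The complement of $\mathcal H$ is not recursively enumerable. So any valid sufficient condition for local convergence which is verified by a finite computation misses infinitely many of the systems in Theorem 2.2 (i).

d. Both constructions need large dimension and degree, and in Theorem 2.3 the Jacobian may be singular at points other than the origin. We do not know the smallest dimension in which the problem is undecidable. Nor do we know whether it stays undecidable for singular points which are isolated and of rank defect one at the same time.
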